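# On the Disturbances That Static Event Triggers Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static event trigger uses only the current state and its last sample. Known static designs that preserve an $\mathcal L_2$-gain without Zeno behaviour assume $|w|\le\gamma(|x|)$ with $\gamma(r)=O(r)$. This paper asks when such a bound is needed. We consider control-affine plants with $m$ inputs, input disturbances and nonzero initial state, whose linearization has $A+BK$ Hurwitz and $KB+(KB)^T<0$. We require sampling to add an arbitrarily small relative amount to the energy of the disturbance. If $\operatorname{rank}[B\ AB]=2m$, no state-dependent bound is needed: an explicit static rule meets the requirement, and its number of events is at most linear in time plus a logarithmic term. This result is local for nonlinear loops and global for linear ones. Conversely, let $(A,B)$ be controllable. If the rank condition fails and the plant is linear or single-input, Zeno-free static rules exist exactly when $\int_0^1dr/\gamma(r)=\infty$. Whatever the rank, a uniform minimum inter-event time is possible exactly when $\gamma(r)=O(r)$.

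## 1 Introduction

An event-triggered controller holds its output until a condition on the measurements calls for an update. The simplest conditions are *static*: they compare the present state with the last transmitted one, and use no timer, filter or counter. The standard example is the relative threshold of Tabuada [2], which gives stability and separated events for undisturbed plants.

Disturbances change this picture. Borgers and Heemels [3] show that arbitrarily small disturbances can make the events of a relative threshold accumulate. A constant added to the threshold restores separation, but in general it gives only practical stability. Two other remedies have been developed.

The first is to let the trigger measure time. References [5, 6, 7] enforce a waiting period after each event and obtain finite gains. Reference [9] obtains $\mathcal L_p$ performance with auxiliary differential equations, extending the dynamic triggers of [8]. Reference [10] treats measurement noise.

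The second is to restrict the disturbance. Reference [4] assumes $|w|\le c|x|$ for linear systems. Ghodrat and Marquez [1], whose work is our starting point, assume $|w|\le\gamma(|x|)$ with $\gamma$ locally Lipschitz and $\gamma(0)=0$. Under this assumption they construct a static rule that preserves the local $\mathcal L_2$-gain of a nonlinear loop, and they use the example of [3] to argue that a restriction is necessary. The restriction is severe, since it forces the disturbance to die out with the state. The example, however, concerns one shape of threshold. It does not settle whether *every* static rule needs a restriction, or which restriction is the right one.

This paper answers these questions for disturbances entering with the control input and for feedback of damping type (Assumption 2.1). We measure performance independently of any output: sampling may add only an arbitrarily small relative amount to the energy of the disturbance seen by the continuous-time loop. The initial state is assumed nonzero, which cannot be avoided (Remark 4.1).

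Our first contribution shows that the restriction can often be removed altogether. If the linearization satisfies $\operatorname{rank}[B\ AB]=2m$, a static rule made of three inequalities has the following properties for all small disturbances, and for all disturbances if the loop is linear:

- it preserves the $\mathcal L_2$-gain up to any prescribed tolerance, with zero bias;
- it gives exponential input-to-state stability;
- its number of events is at most linear in time, plus the logarithm of the growth of the state.

The rank condition holds for every controllable single-input plant of order at least two, and for mechanical plants with independent force inputs. For linear plants, the same rule also covers a class of disturbances that do not enter with the input.

Our second contribution is a converse that applies to all static rules, with no regularity assumed. Let the linearization be controllable. For linear or single-input plants, Zeno-free static rules with arbitrarily small loss exist if and only if
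$$\operatorname{rank}[B\ \ AB]=2m\qquad\text{or}\qquad\int_0^1\frac{dr}{\gamma(r)}=\infty .$$
A uniform minimum inter-event time is possible if and only if $\gamma(r)=O(r)$. The growth condition of [1] is therefore the right one for a minimum inter-event time, but it is not needed for a bounded average sampling rate under the rank condition.

Rules with timers [5, 6, 7] give a minimum inter-event time for wider classes of plants, and we do not improve their sampling periods. Our results identify when such a mechanism is indispensable. Some ingredients have precedents. Updating on increments of position appears in encoder-driven control [11], our growth condition resembles the zooming out of [12], and the integral condition is Osgood's [13]. To our knowledge, the rule of Section 3 and the converse theorems are new.

Section 2 states the problem. Section 3 presents the rule, and Section 4 gives the converse theorems and the classification. Section 5 contains examples. All but the short proofs are in the Appendix.

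## 2 Preliminaries and Problem Statement

### 2.1 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_I$ for the $\mathcal L_2$ norm on an interval $I$, $\|\cdot\|_T$ for the $\mathcal L_2$ norm on $[0,T]$, and $\|\cdot\|_\infty$ for the essential supremum. The constant $C$ may change from line to line.

We consider the loop
$$\dot x=f(x)+g(x)(u+w),\qquad u(t)=k(x(t_i)),\quad t\in[t_i,t_{i+1}),\tag{1}$$
where $x\in\mathbb R^n$, $u,w\in\mathbb R^m$, $t_0=0$ and $x(0)=x_0$. The maps $f,g,k$ are of class $\mathbf C^1$, with $f(0)=0$ and $k(0)=0$. Put $A=Df(0)$, $B=g(0)$ and $K=Dk(0)$. The latest sample is denoted by $\hat x$.

**Assumption 2.1.** $A+BK$ is Hurwitz and $KB+(KB)^T$ is negative definite.

The second condition holds if $K=-B^TP$ with $P>0$ and $B$ of full column rank. This is the form of linear-quadratic and central $\mathcal H_\infty$ state feedback with unit control weight. If $m=1$ and $\operatorname{tr}A\ge0$, it holds for every stabilizing $K$, since $KB=\operatorname{tr}(A+BK)-\operatorname{tr}A$.

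**Definition 2.1.** A *triggering rule* is a causal map from the state trajectory to a finite or infinite sequence $0=t_0<t_1<\cdots$.

(a) It is *clock-free* if, whenever two trajectories differ by an increasing homeomorphism of time, their events correspond under that homeomorphism.

(b) It is *static* if there are closed sets $\mathscr D(\hat x)\subset\mathbb R^n$ with $\hat x\notin\mathscr D(\hat x)$ such that
$$t_{i+1}=\inf\{t>t_i:\ x(t)\in\mathscr D(x(t_i))\}.$$

The dependence of $\mathscr D(\hat x)$ on $\hat x$ is arbitrary. If a rule never samples the origin, $\mathscr D(0)$ need not be specified. Static rules are clock-free, and so are rules whose sets also depend on the index $i$.

Let $N(T)$ be the number of events in $[0,T]$. A solution is *Zeno* if $N(T)=\infty$ for some finite $T$.

**Definition 2.2.** Let $Q>0$, and let $\gamma:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$. A solution is *$Q$-admissible* if $0<|x_0|\le Q$ and $\|w\|_\infty\le Q$. It is *$(\gamma,Q)$-admissible* if, in addition, $|w(t)|\le\gamma(|x(t)|)$ almost everywhere.

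### 2.2 Problem Setup

Define the *equivalent disturbance* $d=w+u-k(x)$. With $F=f+gk$, equation (1) becomes
$$\dot x=F(x)+g(x)d.\tag{2}$$
Thus the event-triggered response to $w$ is the continuous-time response to $d$.

**Definition 2.3.** A rule has *loss at most $\varepsilon$* on a class of solutions if
$$\|d\|_T^2\le(1+\varepsilon)\|w\|_T^2+\varepsilon|x_0|^2\tag{3}$$
for every solution in the class and every $T$ in its interval of existence.

By (2), inequality (3) transfers every $\mathcal L_2$-gain bound for a function of the state from the continuous-time loop to the event-triggered one. No storage function is needed.

**Problem 1.** Given $\gamma$, find for every $\varepsilon>0$ a static rule and a number $Q>0$ such that the loss on the $(\gamma,Q)$-admissible solutions is at most $\varepsilon$, and

- (A) none of these solutions is Zeno; or
- (B) their inter-event times have a common positive lower bound.

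## 3 $\mathcal L_2$-gain Performance Without a State-Dependent Bound

**Assumption 3.1.** $\operatorname{rank}[B\ \ AB]=2m$.

Choose $Y\in\mathbb R^{m\times n}$ with $YB=0$ and $YAB=I$. Add rows to $Y$ to obtain $\Pi\in\mathbb R^{(n-m)\times n}$ with $\ker\Pi=\operatorname{Im}B$, and set
$$q=\Pi x,\qquad v=YAx,\qquad y=Yx.\tag{4}$$
Then $(q,v)$ are linear coordinates, and $y$ consists of the first $m$ entries of $q$. In this section and its proofs we identify $x$ with $(q,v)$, which affects only constants. For a fully actuated mechanical plant, one may think of $q$ as position and $v$ as velocity.

**Lemma 3.1.** Under Assumptions 2.1 and 3.1 there are $L\ge1$ and a $\mathbf C^1$ function $V$ with the following property. For each $a\in(0,1)$ there is $r>0$ such that, along (2) and for $|x|,|x'|,|d|\le r$,
$$|\dot q|\le L|x|,\qquad|\dot v-d|\le L|x|,\qquad|\dot y-v|\le a^3|x|,\tag{5}$$
$$|k(x)-k(x')|\le L|x-x'|,\qquad|k(0,v)|\ge|v|/L,\tag{6}$$
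$$|x|^2/L\le V(x)\le L|x|^2,\qquad\dot V\le-|x|^2+L|d|^2.\tag{7}$$

*Proof.* We have $\dot x=(A+BK)x+Bd+R$, where $|R|=o(|x|)$ as $(x,d)\to0$. Then (5) follows from $\Pi B=0$ and $YAB=I$. The point $(0,v)$ is $Bv$, and $KB$ is invertible, which gives (6). For (7), take $V=x^TPx$ with $P(A+BK)+(A+BK)^TP=-3I$. ∎

*Triggering Condition:* Fix $a\in(0,1/10]$ and put $\rho(x)=\max\{|q|,a|v|\}$. Write $\hat x=(\hat q,\hat v)$ and $\hat\rho=\rho(\hat x)$. The next event occurs as soon as one of the following holds:
$$\begin{aligned}
&\text{(T1)}\quad\min\{|q-\hat q|,\ \rho(x)\}\ge a^6\hat\rho;\\
&\text{(T2)}\quad\rho(x)\ge2\hat\rho;\\
&\text{(T3)}\quad|v|\le a|q|\ \text{ and }\ a|\hat q|<|\hat v|<|\hat q|/a.
\end{aligned}\tag{8}$$

This rule is static and invariant under scaling. The disturbance cannot move $q$ quickly without causing (T2), so (T1) plays the part of a timer. The disturbance can stop this timer by bringing $v$ to zero. In that case the held input is already accurate, or (T3) refreshes it, or the last sample had $|\hat q|\le a|\hat v|$.

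In the last situation the rule deliberately keeps an outdated input. That input is much larger than the resting state, and the disturbance must spend energy to cancel it for as long as the state remains at rest. This is how the gain survives although the sampling error is not small.

**Theorem 3.1.** Let Assumptions 2.1 and 3.1 hold, and let $\varepsilon>0$. There are $a,Q,C,c>0$ such that, under rule (8), every $Q$-admissible solution exists for all $t\ge0$, is not Zeno, never samples the origin, and has the following properties.

(i) For all $T\ge0$ and $\theta\in[0,1]$,
$$\|d\|_T^2+\theta\big(\|u\|_T^2-\|k(x)\|_T^2\big)\le(1+\varepsilon)\|w\|_T^2+\varepsilon|x_0|^2 .$$
In particular, the loss is at most $\varepsilon$.

(ii) $|x(t)|\le C\max\{e^{-ct}|x_0|,\ \|w\|_\infty\}$.

(iii) For any two events $t_i<t_j$,
$$j-i\le C(1+t_j-t_i)+4\log_2\frac{|x(t_j)|}{|x(t_i)|}.\tag{9}$$
Consequently,
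$$N(T)\le C(1+T)+4\log_2\Big(1+\frac{\|w\|_\infty}{|x_0|}\Big).\tag{10}$$

If (5)–(7) hold globally for every $a$, as they do for linear loops, these conclusions hold for every $x_0\ne0$ and every locally square integrable $w$.

The proof rests on two lemmas about one interval $I=[t_i,t_i+\ell]$, where $\ell<\infty$, $t_i+\ell\le t_{i+1}$ and $\hat x=x(t_i)\neq0$. The first does not involve the feedback.

**Lemma 3.2.** Under rule (8), $\rho(x)\le2\hat\rho$ and $|q-\hat q|\le3a^6\hat\rho$ on $I$. If moreover $|\dot y-v|\le a^3(|x|+\hat\rho)$ on $I$, then at least one of the following holds:

(a) $\|x-\hat x\|_I\le55a(\|x\|_I+\|\dot x\|_I)$;

(b) $\ell>a^3$, $|\hat q|\le a|\hat v|$, and
$$\|x\|_I\le3a|\hat v|\sqrt\ell+a^3\|\dot x\|_I,\qquad|\hat v|^2\le4a^3\|\dot x\|_I^2 .$$

**Lemma 3.3.** There are $a_0,C_0>0$, depending only on $L$, with the following property. Let $a\le a_0$, and suppose that $(x,d)$ stays on $I$ in the region where (5) and (6) hold. Put $D^2=\|x\|_I^2+\|d\|_I^2+\|w\|_I^2$. Then, for $\theta\in[0,1]$,
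$$\hat\rho^2\ell\le C_0D^2,\qquad\|d\|_I^2+\theta\big(\|u\|_I^2-\|k(x)\|_I^2\big)\le\|w\|_I^2+C_0aD^2.\tag{11}$$

Theorem 3.1 gives finite gain local $\mathcal L_2$-stability with zero bias, in the sense of [1], for nonzero initial states.

**Corollary 3.1.** Under Assumptions 2.1 and 3.1, suppose that the continuous-time loop satisfies $\|z\|_T^2\le\Gamma^2\|w\|_T^2+\mu(x_0)$ whenever $|x_0|$ and $\|w\|_\infty$ are small. Here either $z=h(x)$, or $z=(h(x),u)$ and $\Gamma\ge1$. Then for every $\varepsilon>0$ there are $a,Q>0$ such that the $Q$-admissible solutions under rule (8) satisfy
$$\|z\|_T^2\le(1+\varepsilon)\Gamma^2\|w\|_T^2+\mu(x_0)+\varepsilon\Gamma^2|x_0|^2 .$$

*Proof.* By (ii), $\|d\|_\infty\le CQ$. Apply the continuous-time bound to (2). Then use (i), with $\theta=0$ in the first case and $\theta=\Gamma^{-2}$ in the second. ∎

The rule is not tied to input disturbances.

**Theorem 3.2.** Consider $\dot x=Ax+BK\hat x+Ew$ with $w\in\mathbb R^{m_w}$ and $A+BK$ Hurwitz. Assume that
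$$\operatorname{rank}[E\ \ AE\ \ BKE]=3m_w.$$
There are linear coordinates $(q,v)$ in which, for every $\varepsilon>0$, rule (8) with sufficiently small $a$ has the following property. For all $x_0\ne0$ and all locally square integrable $w$, the solution is not Zeno and satisfies (9) and
$$\|x-\hat x\|_T\le\varepsilon(|x_0|+\|w\|_T).$$

In this case the gain to every linear function of $(x,u,w)$ is preserved up to $O(\varepsilon)$. The rank condition is generic when $m_w\le m$ and $3m_w\le n$.

## 4 Limits on the Sampling Frequency

Assumption 2.1 is in force throughout this section. The converse theorems use one mechanism. While the input is held, the damping action of the feedback is suspended, so pushing the state costs less than it does in continuous time.

**Lemma 4.1.** There are $\kappa,\vartheta\in(0,1)$ with the following property. Suppose that $u=k(x(0))$ on $[0,\ell]$, where $\ell\le\vartheta$, and that for some constant vector $d_0$,
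$$|x|\le\vartheta\min\{1,|d_0|\},\qquad|d-d_0|\le\vartheta|d_0|\qquad\text{on }[0,\ell].$$
Then $|w|\le2|d_0|$ on $[0,\ell]$, and $\|d\|_\ell^2-\|w\|_\ell^2\ge\kappa\ell^2|d_0|^2$.

**Remark 4.1.** This lemma explains why $x_0=0$ is excluded. Since $\mathscr D(0)$ is closed and misses the origin, a sufficiently small constant $d=d_0$ causes no event on a fixed short interval $[0,\ell]$. Inequality (3) with $x_0=0$ then fails for every $\varepsilon<\kappa\ell/4$. In Theorem 3.1, estimates (i) and (ii) are uniform as $x_0\to0$, and the state may pass through the origin or rest there.

### 4.1 Zeno Behaviour

**Definition 4.1.** A *free arc* is a $\mathbf C^1$ curve $\chi$, defined near $s=0$, such that $\chi(0)=0$, $\chi'(0)\ne0$, and both $\chi'(s)$ and $f(\chi(s))$ lie in $\operatorname{Im}g(\chi(s))$.

The disturbance can move the state along a free arc at any speed, so such a path carries no information about time. If $m=n$, every line through the origin is locally a free arc. If the plant is linear and Assumption 3.1 fails, there is $\alpha\ne0$ with $AB\alpha\in\operatorname{Im}B$, and $\chi(s)=sB\alpha$ is a free arc.

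The next theorem also treats the weaker requirement
$$\|d\|_T^2\le(1+\varepsilon_0)\|w\|_T^2+b.\tag{12}$$

**Theorem 4.1.** Suppose that the plant has a free arc. There is $\varepsilon_0>0$ such that the following hold for every $Q>0$.

(a) There is $b_0>0$ with the following property. If a clock-free rule satisfies (12) with $b=b_0$ on all $Q$-admissible solutions with sufficiently small $|x_0|$, then one of these solutions is Zeno or has $N(T)/T^2\to\infty$.

(b) If a static rule satisfies (12) on the $Q$-admissible solutions with $b=M|x_0|^2$, for any constant $M$, then one of them is Zeno.

(c) If $\int_0^1dr/\gamma(r)<\infty$ and a static rule has loss at most $\varepsilon_0$ on the $(\gamma,Q)$-admissible solutions, then one of them is Zeno.

Part (a) allows arbitrary memory. For these plants, a bounded average sampling rate at small loss therefore requires the trigger to measure time.

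### 4.2 Minimum Inter-Event Time

Rule (8) allows bursts of events while the state grows. The next theorem shows that this cannot be avoided.

**Theorem 4.2.** Let $(A,B)$ be controllable. There is $\varepsilon_0>0$ such that every static rule with loss at most $\varepsilon_0$ on the $(\gamma,Q)$-admissible solutions has the following properties.

(a) If $\limsup_{r\to0}\gamma(r)/r=\infty$, the infimum of $t_1$ over these solutions is zero.

(b) If $\gamma\equiv Q$, then for every $\tau>0$ there is $c>0$ such that, from every sufficiently small $x_0\ne0$, some admissible disturbance produces at least $c\log(1/|x_0|)$ consecutive inter-event times, starting at $t_0$, of length at most $\tau$.

Taking $\tau<1/(2C)$ in (b) shows that the logarithm in (10) cannot be replaced by a term of smaller order, whatever the value of $C$.

### 4.3 Solution of Problem 1

**Theorem 4.3.** Let Assumption 2.1 hold and let $(A,B)$ be controllable.

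(a) If the plant is linear or $m=1$, Problem 1-(A) is solvable if and only if
$$\operatorname{rank}[B\ \ AB]=2m\qquad\text{or}\qquad\int_0^1\frac{dr}{\gamma(r)}=\infty .$$

(b) Problem 1-(B) is solvable if and only if $\limsup_{r\to0}\gamma(r)/r<\infty$.

**Remark 4.2.** The necessity statements concern the output-independent requirement (3). They do not exclude a static rule that preserves the gain to one particular output.

## 5 Illustrative Examples

**Example 5.1.** Consider the second example of [1]:
$$\dot x_1=x_2,\qquad\dot x_2=-\varphi(x_1)+u+w,\qquad k(x)=-x_2,\qquad z=x_2,$$
where $\varphi$ is $\mathbf C^1$ and $s^2\le s\varphi(s)\le2s^2$. Reference [1] obtains the gain bound $4.4861$ for disturbances satisfying $|w|\le c|x|$.

Take $q=y=x_1$ and $v=x_2$. Then (5) and (6) hold globally. So does (7), with twice the Lyapunov function of [1]:
$$V=x_1^2+2x_1x_2+2x_2^2+4\int_0^{x_1}\varphi,\qquad\dot V\le-|x|^2+5d^2 .$$
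Moreover, $W=x_2^2+2\int_0^{x_1}\varphi$ satisfies $\dot W\le d^2-z^2$. By Theorem 3.1, rule (8) with small $a$ is Zeno-free and gives
$$\|z\|_T^2\le(1+\varepsilon)\|w\|_T^2+W(x_0)+\varepsilon|x_0|^2$$
for every $x_0\ne0$ and every locally square integrable $w$.

By contrast, under the relative threshold $|x-\hat x|\ge a|x|$, a disturbance of size $O(\delta)$ can impose $x_1(t)=\delta(1-t)^2$. The state then reaches the origin at $t=1$, after infinitely many events.

**Example 5.2.** This example shows that the exponent $2$ in Theorem 4.1(a) cannot be increased, and that part (b) fails for rules with memory. Like the discrete triggering condition of [1], the rule depends on the event index.

Let $\dot x=u+w$ be scalar, with $k(x)=-x$. Fix $\beta\in(1/2,1)$ and $a\le1/2$, and put $\delta_i=a|x_0|(i+1)^{-\beta}$. After $t_i$, trigger when both $|x-\hat x|\ge a|\hat x|$ and $|x|\ge\delta_i$. Then $|\hat x|\ge\delta_i$, and between events
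$$d^2-w^2=\tfrac{d}{dt}(x-\hat x)^2+x^2-\hat x^2 .$$

If $(1-a)|\hat x|\ge\delta_i$, then $|d-w|=|x-\hat x|\le2a|x|$ until the next event, so $d^2-w^2\le2a(d^2+x^2)$. Otherwise $|\hat x|<2\delta_i$ and $|x|\le(1+a)|\hat x|$, so $(x-\hat x)^2\le25\delta_i^2$ and $x^2-\hat x^2\le2ax^2$. Hence
$$\|d\|_T^2\le\|w\|_T^2+2a(\|d\|_T^2+\|x\|_T^2)+25\sum_i\delta_i^2 .$$
Since $\|x\|_T^2\le x_0^2+\|d\|_T^2$, the loss tends to zero with $a$.

For bounded $w$, $|x|$ decreases whenever it exceeds $\max\{\delta_0,2\|w\|_\infty\}$, so $\dot x$ is bounded. The event following $t_i$ requires a displacement of at least $a\delta_i$. Thus $N(T)=O(T^{1/(1-\beta)})$, and this exponent can be arbitrarily close to $2$.

**Example 5.3.** In the last example of [1], $\dot x=Ax+Bu+w$, so the disturbance acts on every coordinate. Suppose that a clock-free rule has an undisturbed solution with infinitely many events and $|x(t)|+|u(t)|\le Ce^{-ct}|x_0|$. Traverse the same path in the time $t'=1-e^{-ct}$. This requires the disturbance $w=dx/dt'-Ax-Bu=O(|x_0|)$, and the events accumulate at $t'=1$. No change in the shape of the threshold avoids this. Theorems 3.1 and 3.2 rely on coordinates that the disturbance does not drive directly.

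## 6 Conclusion

For input disturbances and damping feedback, the condition $\operatorname{rank}[B\ AB]=2m$ lets a static trigger keep the $\mathcal L_2$-gain up to any tolerance, at a bounded average sampling rate, without a state-dependent bound on the disturbance. When the condition fails for a linear or single-input plant with controllable linearization, Osgood's condition describes exactly which disturbance bounds allow Zeno-free rules with arbitrarily small loss. A uniform minimum inter-event time requires a linear bound in both cases.

We have not optimized the powers of $a$ in (8). The rule assumes exact state measurements and known disturbance directions. The classification remains open for singular $KB$, for general disturbance channels, and for nonlinear multi-input plants that have neither the rank condition nor a free arc.

## 7 Appendix

***Proof of Lemma 3.2.*** The bound $\rho(x)\le2\hat\rho$ follows from (T2). Before the next event (T1) fails, so at each time $t$ either $|q-\hat q|<a^6\hat\rho$ or $\rho(x)<a^6\hat\rho$. In the second case there is an earlier time $s$ with $\rho(x(s))=a^6\hat\rho$, and at that time $|q(s)-\hat q|<a^6\hat\rho$. Therefore
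$$|q(t)-\hat q|\le|q(t)|+|q(s)|+a^6\hat\rho\le3a^6\hat\rho .$$
Both bounds extend to the right endpoint of $I$ by continuity.

We now omit the subscript $I$. If $\ell\le a^3$, then $\|x-\hat x\|\le\ell\|\dot x\|$, and (a) holds.

Let $\ell>a^3$, and divide $I$ into intervals $J$ with lengths in $[a^3/2,a^3]$. Write $\langle\cdot\rangle_J$ for the mean over $J$. The vector $y$ changes by at most $6a^6\hat\rho$ on $J$, so
$$|\langle v\rangle_J|\le13a^3\hat\rho+a^3\langle|x|\rangle_J,\qquad|v-\langle v\rangle_J|\le a^{3/2}\|\dot v\|_J\ \text{ on }J.\tag{13}$$
Taking $\mathcal L_2$ norms over all these intervals gives
$$\|v\|\le a^3\big(\|\dot x\|+\|x\|+13\hat\rho\sqrt\ell\big).\tag{14}$$

*Case 1: $|\hat q|>a|\hat v|$.* Here $\hat\rho=|\hat q|$ and $|q|\ge\hat\rho/2$, so $\hat\rho\sqrt\ell\le2\|x\|$. Put $H=\|x\|+\|\dot x\|$. By (14), $\|v\|\le27a^3H$.

If $|\hat v|\le a|\hat q|$, then $|\hat v|\sqrt\ell\le2aH$. Otherwise the second part of (T3) holds, so $|v|\ge a|q|\ge a^2|\hat v|/2$ on $I$, and $|\hat v|\sqrt\ell\le54aH$. In both situations
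$$\|x-\hat x\|\le\|q-\hat q\|+\|v\|+|\hat v|\sqrt\ell\le(6a^6+27a^3+54a)H\le55aH .$$

*Case 2: $|\hat q|\le a|\hat v|$.* Here $\hat\rho=a|\hat v|$, $|q|\le2a|\hat v|$ and $|x|\le3|\hat v|$. The first estimate in (b) follows from $\|x\|\le\|q\|+\|v\|$ and (14). On the first interval $J$, (13) gives $|\langle v\rangle_J|\le(13a^4+3a^3)|\hat v|\le|\hat v|/2$. Hence $|\hat v|/2\le a^{3/2}\|\dot v\|_J$, which is the second estimate. ∎

***Proof of Lemma 3.3.*** In this proof $C$ depends only on $L$, and norms are taken over $I$. From (5), (6) and $u=d-w+k(x)$ we get $\|\dot x\|+\|u\|\le CD$.

If $|\hat q|>a|\hat v|$, then $\hat\rho\sqrt\ell\le2\|x\|$. Otherwise, for $a\le1/(2L^2)$, (6) gives $|\hat v|/(2L)\le|u|\le2L|\hat v|$, and so
$$\hat\rho\sqrt\ell\le|\hat v|\sqrt\ell\le CD.\tag{15}$$
This proves the first inequality in (11).

In case (a) of Lemma 3.2, $\|d-w\|=\|u-k(x)\|\le CaD$. Both $\|d\|^2-\|w\|^2$ and $\|u\|^2-\|k(x)\|^2$ are then at most $CaD^2$.

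In case (b), (15) gives $\|x\|\le CaD$, and also $|\hat v|^2\le Ca^3D^2$. Since $|\dot v-d|\le L|x|$ and $|v|\le2|\hat v|$,
$$\Big|\int_I(d+k(x))\,dt\Big|\le3|\hat v|+2L\sqrt\ell\,\|x\| .$$
The input $u$ is constant and $w=d+k(x)-u$. Therefore
$$\begin{aligned}
\|w\|^2&=\|d+k(x)\|^2+\|u\|^2-2u^T\!\int_I(d+k(x))\,dt\\
&\ge\|d\|^2+\|u\|^2-2LD\|x\|-12L|\hat v|^2-8L^2|\hat v|\sqrt\ell\,\|x\|\\
&\ge\|d\|^2+\|u\|^2-CaD^2 .
\end{aligned}$$
This implies the second inequality in (11) for every $\theta\in[0,1]$. ∎

***Proof of Theorem 3.1.*** Let $a\le a_0$ and $C_0a\le1/(3L)$. We use the inequalities $\rho(x)\le|x|\le2\rho(x)/a$. By Lemma 3.2,
$$|x|\le4\hat\rho/a\le4|\hat x|/a\quad\text{between events},\tag{16}$$
so there is no finite escape between events. By Lemma 3.2, each condition in (8) implies $\rho(x)\ge a^6\hat\rho$ at the event. All samples are therefore nonzero.

*Step 1: one interval.* Suppose that (5)–(7) apply on $I=[t_i,t]$, where $t\le t_{i+1}$, and put $\ell=t-t_i$. From (11) with $\theta=0$,
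$$\|d\|_I^2\le2\|w\|_I^2+\frac{\|x\|_I^2}{2L},\qquad D^2\le2\|x\|_I^2+3\|w\|_I^2.\tag{17}$$
Integrating (7) now gives
$$V(x(t))-V(\hat x)\le-\tfrac12\|x\|_I^2+2L\|w\|_I^2.\tag{18}$$
We also have $\ell V(\hat x)\le4La^{-2}\hat\rho^2\ell\le4La^{-2}C_0D^2$. Together with (17) and (18), this yields
$$V(x(t))\le(1-2c_1\ell)V(\hat x)+C_1\ell\|w\|_\infty^2,$$
where $c_1,C_1>0$ depend only on $a$ and $L$.

If $c_1V(\hat x)\ge C_1\|w\|_\infty^2$, it follows that $V(x(t))\le e^{-c_1\ell}V(\hat x)$. Otherwise (16) gives $V(x(t))\le C_2\|w\|_\infty^2$, where $C_2$ depends only on $a$ and $L$.

*Step 2: stability.* We show by induction over the events that
$$V(x(t))\le\max\{e^{-c_1t}V(x_0),\ C_2\|w\|_\infty^2\}.\tag{19}$$
If this holds at $t_i$, then (16) gives $|x|+|d|\le CQ$ up to $t_{i+1}$, with $C$ independent of $i$. For small $Q$, the solution therefore stays in the region of Lemma 3.1, and Step 1 extends (19) up to $t_{i+1}$. This proves (ii) on the interval of existence.

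In the global case no restriction on $Q$ is needed. Summing (18) then shows that $x$ is bounded on bounded intervals, even when $w$ is unbounded.

*Step 3: energy.* Summing (18) gives $\|x\|_T^2\le2L|x_0|^2+4L\|w\|_T^2$. By (17), the sum of the quantities $D^2$ up to time $T$ is at most $11L(|x_0|^2+\|w\|_T^2)$. Summing (11) gives (i), provided that $11LC_0a\le\varepsilon$.

*Step 4: counting events.* Give each event after $t_0$ the type $1$, $2$ or $3$, according to the first condition in (8) that it satisfies.

- An event of type 1 multiplies $\hat\rho$ by at least $a^6$. Since $|\dot q|\le4L\hat\rho/a$, it occurs at least $\tau=a^7/(4L)$ after the previous event.
- An event of type 2 doubles $\hat\rho$.
- Before an event of type 3, $\hat\rho=|\hat q|$, so the event multiplies $\hat\rho$ by at least $1-3a^6\ge2^{-1/2}$. The new sample has $|\hat v|\le a|\hat q|$, so the next event is not of type 3.

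Let $n_1,n_2,n_3$ count the three types among $t_{i+1},\dots,t_j$. Then $n_1\le(t_j-t_i)/\tau$ and $n_3\le n_1+n_2+1$. Put
$$\Lambda=\log_2\frac{\rho(x(t_j))}{\rho(x(t_i))},\qquad\Lambda_0=6\log_2(1/a).$$
The three observations give
$$\Lambda\ge-\Lambda_0n_1+n_2-\tfrac12n_3\ge\tfrac12n_2-(\Lambda_0+\tfrac12)n_1-\tfrac12 .$$
Hence
$$j-i\le2n_1+2n_2+1\le3+4(\Lambda_0+1)\frac{t_j-t_i}{\tau}+4\Lambda .$$
This gives (9). Since $x$ is bounded on bounded intervals, (9) with $i=0$ excludes Zeno behaviour, and the solution exists for all time. Finally, (10) follows from (9) and (ii). ∎

***Proof of Theorem 3.2.*** By the rank condition there are matrices $Y$ and $Z$ with
$$Y[E\ \ AE\ \ BKE]=[0\ \ I\ \ 0],\qquad Z[E\ \ AE\ \ BKE]=[0\ \ 0\ \ I].$$
Add rows to $Y$ to obtain a matrix $\Pi$ of full row rank with kernel $\operatorname{Im}E$. Set $q=\Pi x$, $y=Yx$ and $v=Y(A+BK)x$. Since $Y(A+BK)E=I$, the pair $(q,v)$ forms a system of coordinates. Below, $C$ is independent of $a$.

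The matrices $YBK$, $Z$ and $ZA$ vanish on $\operatorname{Im}E$, so they act on $x$ through $q$ only. For small $a$,
$$|\dot y-v|=|YBK(\hat x-x)|\le C|q-\hat q|\le a^3\hat\rho,$$
and Lemma 3.2 applies. In its case (b),
$$\Big|\frac{d}{dt}Zx-\hat v\Big|\le C(|q|+|\hat q|)\le Ca|\hat v|\le\frac{|\hat v|}2 .$$
At the end of $I$ we would then have $\ell|\hat v|/2\le|Z(x-\hat x)|\le Ca^7|\hat v|$. This contradicts $\ell>a^3$ for small $a$.

Thus case (a) holds on every interval, and $\|x-\hat x\|_T\le55a(\|x\|_T+\|\dot x\|_T)$. Since $A+BK$ is Hurwitz,
$$\sup_{[0,T]}|x|+\|x\|_T+\|\dot x\|_T\le C\big(|x_0|+\|w\|_T+\|x-\hat x\|_T\big).$$
For small $a$, these two inequalities give the stated estimate and show that $x$ is bounded on bounded intervals. Finally, $|\dot q|\le C(|x|+|\hat x|)\le C\hat\rho/a$, so Step 4 of the preceding proof applies. ∎

***Proof of Lemma 4.1.*** Choose $\kappa\in(0,1)$ with $-\alpha^TKB\alpha\ge2\kappa|\alpha|^2$ for all $\alpha$. Let $o(1)$ denote terms that tend to zero uniformly with $\vartheta$. By (2),
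$$\frac{d}{dt}k(x)=Dk(x)\big(F(x)+g(x)d\big)=KBd_0+o(1)|d_0| .$$
Hence $e=d-w=k(x(0))-k(x(t))$ satisfies $e=-t(KBd_0+o(1)|d_0|)$. For small $\vartheta$ we obtain $|w|\le2|d_0|$ and
$$|d|^2-|w|^2=2d^Te-|e|^2\ge(4\kappa-o(1))\,t|d_0|^2\ge2\kappa t|d_0|^2 .$$
Integration over $[0,\ell]$ completes the proof. ∎

***Proof of Theorem 4.1.*** Since $KB$ is invertible, $g$ has a continuous left inverse $g^+$ near the origin. Scale the parameter of the arc so that $\chi'(0)=B\alpha$ with $|\alpha|=1$. Near zero, $c_1|s|\le|\chi(s)|\le c_2|s|$ for some $c_1,c_2>0$.

Whatever the held input, the motion $x=\chi(s(t))$ is produced by
$$d=\dot s\,g^+\chi'(s)-g^+F(\chi(s))=\dot s\,(\alpha+o(1))+O(|s|)\qquad(s\to0).$$
If the last sample is $\chi(s_i)$, the corresponding disturbance satisfies
$$|w|\le C_3(|\dot s|+|s|+|s_i|).\tag{20}$$

A *step* of length $\lambda$ starts at a sample $\chi(s_i)$ and moves the parameter towards zero, and possibly past it, at the constant speed $\sigma=(|s_i|+\lambda)/\Delta$. If $s_i=0$, it moves in the positive direction. A step lasts $\lambda/\sigma\le\Delta$, and $|s|\le\Delta\sigma$ throughout.

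Fix $\Delta$ and $\bar s$ so small that Lemma 4.1 applies, with $d_0=\pm\sigma\alpha$, to every step in $[-\bar s,\bar s]$ that has no event in its interior. Choose
$$0<\varepsilon_0<\min\{\kappa\Delta/32,\ \kappa/(16c_2^2)\}.$$
Given $Q$, decrease $\bar s$ until $6\bar s/\Delta$, $4C_3\bar s$ and $c_2\bar s$ are all at most $Q$. Every such step then has $|w|\le Q$.

The endpoint $s_{i+1}$ of a step satisfies $s_{i+1}^2=(|s_i|-\lambda)^2$. On the step, Lemma 4.1 gives
$$\|d\|^2-\|w\|^2\ge\kappa\lambda^2,\qquad\|w\|^2\le\frac{4\lambda(|s_i|+\lambda)}{\Delta}=\frac2\Delta\big(s_i^2-s_{i+1}^2+3\lambda^2\big).$$
Consider finitely many consecutive steps from $s_0$, with lengths $\lambda_i$. Each ends at the next event, except that the last may end earlier. If (12) holds for this solution, summation gives
$$\kappa\sum\lambda_i^2\le b+\frac{2\varepsilon_0}{\Delta}\Big(s_0^2+3\sum\lambda_i^2\Big).$$
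By the choice of $\varepsilon_0$,
$$\sum\lambda_i^2\le\frac{s_0^2}{8}+\frac{2b}{\kappa}.\tag{21}$$

(a) Put $b_0=\kappa\bar s^2/4$ and take a small $s_0\in(0,\bar s)$. Since the rule is clock-free, the position of the next event along a step does not depend on the speed. The steps can therefore be defined successively.

A step that reaches $\pm\bar s$ has length at least $\bar s$, which (21) forbids. Thus every step ends with an event inside $(-\bar s,\bar s)$. We obtain infinitely many steps, with $\sum\lambda_i^2<\infty$.

Now traverse the same path with $|\dot s|=Q/(2C_3)$. By (20) this solution is $Q$-admissible, and its events occur at the same points. Square summability gives
$$t_N=\frac{2C_3}{Q}\sum_{i<N}\lambda_i=o(\sqrt N).\tag{22}$$
Hence the solution is Zeno or $N(T)/T^2\to\infty$.

(b) For small $s_0$ we have $M|x_0|^2\le b_0$, so the construction in (a) applies. The rule is static, so the part of a solution after $t_j$ is itself a solution starting from $\chi(s_j)$. By (21), there is $M'>1$ such that
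$$R_j:=\sum_{i\ge j}\lambda_i^2\le M's_j^2\qquad\text{whenever }s_j\neq0 .$$
Call step $j$ *long* if $\lambda_j\ge|s_j|$. A long step with $s_j\ne0$ gives $R_{j+1}\le(1-1/M')R_j$. A step with $s_j=0$ immediately follows a long step from a nonzero point. Since $R_j$ is nonincreasing and $\lambda_j^2\le R_j$, the lengths of the successive long steps are bounded by a decreasing geometric sequence.

Every other step decreases $|s|$ by its length, while a long step increases $|s|$ by at most its length. Therefore
$$\sum_i\lambda_i\le|s_0|+2\sum_{\text{long}}\lambda_i<\infty .$$
By (22), the events accumulate in finite time.

(c) Replace $\gamma$ by $\min\{\gamma,Q\}$, which keeps the integral finite. Since $r/\gamma(r)\le\int_0^r ds/\gamma(s)$, we have $\gamma(r)/r\to\infty$ as $r\to0$.

Suppose that the step of length $s/2$ from a small $s>0$ has no event in its interior. On this step $|w|\le3s/\Delta\le\gamma(c_1s/2)$, so it is $(\gamma,Q)$-admissible. Then (21), with $b=\varepsilon_0c_2^2s^2$, gives $1/4\le1/8+2\varepsilon_0c_2^2/\kappa$, a contradiction. Hence $\mathscr D(\chi(s))$ meets $\chi((s/2,s))$ for every small $s>0$.

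Start from a small $s_0>0$ and impose $\dot s=-\gamma(c_1s)/(2C_3)$. Each sample $s_i$ is followed by another in $(s_i/2,s_i)$, so there are infinitely many events. By (20),
$$|w|\le\tfrac12\gamma(c_1s)+3C_3s\le\gamma(|x|).$$
The solution is therefore admissible. It reaches the origin in finite time, because the integral converges, and so it is Zeno. ∎

***Proof of Theorem 4.2.*** Replace $\gamma$ by $\min\{\gamma,Q\}$.

*Step 1: a nearby triggering point.* We claim that there are $\varepsilon_0$ and $M_0$, independent of the rule, of $\gamma$ and of $Q$, with the following property. If $\hat x\ne0$ is small and $\gamma(|\hat x|/2)\ge M_0|\hat x|$, then $\mathscr D(\hat x)$ contains a point $x_1$ with $|x_1-\hat x|\le|\hat x|/2$.

Put $\beta=1/(8\|B\|)$. Start from $\hat x$ and apply a constant $d=d_0$ on $[0,\Delta]$, with $|d_0|=\beta|\hat x|/\Delta$. For a fixed small $\Delta$ and small $\hat x$, the displacement is at most $(C\Delta+1/4)|\hat x|<|\hat x|/2$, and the size conditions of Lemma 4.1 hold.

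If there were no such point $x_1$, no event would occur. Lemma 4.1 would give $|w|\le M_0|\hat x|$ with $M_0=2\beta/\Delta$, so the solution would be admissible. The same lemma and (3) would then give
$$\kappa\beta^2\le\varepsilon_0(4\beta^2/\Delta+1),$$
which is false for small $\varepsilon_0$.

*Step 2: steering while avoiding the origin.* Fix $\tau>0$. We claim that there is $M\ge2$ such that any two points with $0<|\hat x|\le1/M$ and $|x_1-\hat x|\le|\hat x|/2$ are joined in time $\tau$ by a solution of $\dot x=f(x)+g(x)\nu$ satisfying
$$|\hat x|/M\le|x|\le M|\hat x|,\qquad|\nu|\le M|\hat x|.\tag{23}$$
Otherwise there are pairs $(\hat x^{(j)},x_1^{(j)})$ for which the claim fails with $M=j$. Put $r_j=|\hat x^{(j)}|$, so that $r_j\to0$. Along a subsequence, these pairs divided by $r_j$ converge to $(\xi_0,\xi_1)$, where $|\xi_0|=1$ and $|\xi_1-\xi_0|\le1/2$.

We first join $\xi_0$ to $\xi_1$ by a solution of $\dot\xi=A\xi+B\nu$ on $[0,\tau]$ that has bounded input and avoids the origin. If $n=1$, the straight segment will do.

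If $n\ge2$, take any joining solution $\xi$ with bounded input. It is nonzero on $[0,\delta]\cup[\tau-\delta,\tau]$ for some $\delta\in(0,\tau/2)$. By controllability there are solutions $\xi_\zeta$ with bounded inputs, linear in $\zeta\in\mathbb R^n$, that vanish at $0$ and $\tau$ and equal $e^{At}\zeta$ on $[\delta,\tau-\delta]$. The Lipschitz curve $t\mapsto-e^{-At}\xi(t)$ has measure zero. For a small $\zeta$ off this curve, $\xi+\xi_\zeta$ avoids the origin.

Next, embed the resulting input in an affine family $\nu_\omega$ whose linear endpoint is $\xi_1+\omega$. Restrict $\omega$ to a closed ball about zero, so small that all these linear solutions avoid the origin. The solutions of
$$\dot\xi=f(r_j\xi)/r_j+g(r_j\xi)\nu_\omega,\qquad\xi(0)=\hat x^{(j)}/r_j,$$
converge to the linear ones uniformly in $t$ and $\omega$. Let $\Phi_j(\omega)$ be their endpoints. For large $j$, the continuous map
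$$\omega\mapsto\omega-\Phi_j(\omega)+x_1^{(j)}/r_j$$
sends the ball into itself. A fixed point, which exists by Brouwer's theorem, gives a solution satisfying (23) with a constant independent of $j$. This contradiction proves the claim.

*Step 3: forcing events.* From a sample $\hat x$, follow the path of Step 2 towards the point $x_1$ of Step 1, using $w=\nu-k(\hat x)$. An event occurs within time $\tau$. Until then $|x|\ge|\hat x|/M$ and $|w|\le(M+C)|\hat x|$.

For (a), take $|x_0|=Mr$, where $r$ is small and $\gamma(r)/r$ is large. Step 1 applies and the disturbance is admissible, so $t_1\le\tau$. The number $\tau$ was arbitrary.

For (b), repeat the construction after each event. Every new sample is nonzero, and its norm is at most $M$ times that of the previous one. The construction can continue as long as $M^i|x_0|$ is below a fixed positive constant. This gives the required number of events. ∎

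***Proof of Theorem 4.3.*** *Necessity.* Suppose that the rank condition fails. A linear plant then has a free arc. If $m=1$, controllability forces $n=1$, and again there is a free arc. Necessity in (a) thus follows from Theorem 4.1(c). Necessity in (b) follows from Theorem 4.2(a).

*Sufficiency.* Under the rank condition, Theorem 3.1 solves Problem 1-(A) for every $\gamma$.

In the remaining cases we use the relative threshold $|x-\hat x|\ge a|x|$ of [2], with $a\le1/2$, and argue as in [1, 2]. The Lipschitz bound in (6) and the estimates (7) do not require the rank condition. They give $|d-w|\le La|x|$ and, for small $a$,
$$\dot V\le-\tfrac12|x|^2+2L|w|^2 .$$
For small $Q$, solutions therefore remain in the region where these estimates hold, and $\|x\|_T^2\le2L|x_0|^2+4L\|w\|_T^2$. Since $\|d\|_T\le\|w\|_T+La\|x\|_T$, the loss tends to zero with $a$. Moreover,
$$|\dot x|\le C\big(|x|+\gamma(|x|)\big).\tag{24}$$

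Suppose that $\int_0^1dr/\gamma(r)=\infty$. Then $\int_0^1dr/(r+\gamma(r))=\infty$ as well. This is clear if $\gamma(r)\ge r$ near zero. Otherwise there are arbitrarily small $r$ with $\gamma(r)\le r$, and each interval $[r/2,r]$ contributes at least $1/4$.

By (24), $|x|$ then has a positive lower bound on every bounded time interval. The speed is bounded, and each event requires a displacement of $a|x(t_{i+1})|$. The events therefore cannot accumulate.

Finally, if $\gamma(r)=O(r)$, then (24) gives $|\dot x|\le C|\hat x|$ between events. Each event requires a displacement of at least $a|\hat x|/2$, so $t_{i+1}-t_i\ge a/(2C)$. ∎
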